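# The Worst-Case Number of Frank-Wolfe Iterations for Non-Negative Least Squares with Implicit Binary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a target and an implicitly described set of points in $\mathbb R^n$, the weighted non-negative least-squares (NNLS) problem asks for the nearest point of the cone that the set generates. Fattahi, Dasu, and Ahmadi solve it by a fully corrective Frank-Wolfe algorithm. The constant in their $O(1/k)$ guarantee depends on the target and can be arbitrarily large. In this paper, we determine what their algorithm guarantees for all targets when the points are binary and the weight matrix is diagonal with condition number $\kappa$. First, we show that it reaches relative error $\varepsilon$ within $2^{O(\sqrt{n\ell\log(4n/\ell)})}$ iterations, where $\ell=\min\{n,\log(n\kappa/\varepsilon)\}$. Second, we show that this exponent is optimal up to a constant factor when $\varepsilon$ is bounded away from 1 and $\kappa\le 2^{n^\alpha}$ for a fixed $\alpha<1$. In particular, without weights, every fixed accuracy takes $n^{\Theta(\sqrt n)}$ iterations in the worst case. Third, we show that with unrestricted diagonal weights it can take $\Omega(2^n/n)$ iterations. The hard instances use a prescribed starting point and targets with exponentially small entries. They have polynomial size and a polynomially solvable subproblem, and they work for every tie-breaking rule.

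**Keywords:** Non-Negative Least-Squares, Fully Corrective Frank-Wolfe, Worst-Case Analysis.

## 1. Introduction

The NNLS problem with implicit points is to project a target $\hat z$ onto the cone generated by a set $\mathcal Y$ that is too large to list. Fattahi et al. (2019) were led to it by automobile production planning, where the points are binary vectors of options. Their Algorithm 1 intersects the cone with a hyperplane determined by the target. On this slice it runs the method of Frank and Wolfe (1956), reoptimizing at each iteration over all points found so far.

For binary points, unit weights, and $\hat z\in[0,1]^n$, the constant in their $O(1/k)$ bound grows with the inverse square of the smallest nonzero entry of $\hat z$. They observe that it can be arbitrarily large. They also remark that the method is polynomial in $n$ whenever its subproblem is polynomially solvable. For this to hold on all targets, the constant would have to be replaced by a polynomial in $n$.

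We show that the dependence on the target can be removed, but that the best replacement is superpolynomial. Without weights it is nevertheless subexponential. Theorems 1–3 give the following worst-case counts for binary points and large $n$. Here $0<a<1$ is fixed, and "fixed" error means any constant in $(0,1)$.

| Condition number of the diagonal weights | Relative error | Iterations |
|---|---|---|
| $1$ | fixed | $n^{\Theta(\sqrt n)}$ |
| $1$ | $2^{-n^a}$ | $2^{\Theta(n^{(1+a)/2}\sqrt{\log n})}$ |
| $1$ | $2^{-n}$ | $2^{\Theta(n)}$ |
| at most $2^{n^a}$ | fixed | $2^{\Theta(n^{(1+a)/2}\sqrt{\log n})}$ |
| at most $n^{2n}$ | fixed | between $2^{n-11}/n$ and $2^n$ |

The subproblem is polynomially solvable in all our instances, so the remark on polynomial complexity fails in general. The convergence theorems of Fattahi et al. are not contradicted, because our targets have exponentially small entries.

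The square root comes from a trade-off. There are few points with at most $\sqrt n$ ones. Larger points can make the algorithm behave like a counter with one digit per order of magnitude, but each digit then occupies its own $\sqrt n$ coordinates. Our construction realizes such a counter, with $\Theta(\sqrt n)$ digits in base $\Theta(\sqrt n)$.

Earlier guarantees depend on the geometry of the instance. This includes the bounds of Jaggi (2013) and Lacoste-Julien and Jaggi (2015), and those of Locatello et al. (2017) for other greedy methods on cones. The lower bounds of Jaggi (2013) and Lan (2013) rest on sparsity and cover at most $n$ iterations.

The closest superpolynomial lower bounds concern related methods. De Loera et al. (2020) give an exponential example for Wolfe's minimum-norm-point method with the minimum-norm insertion rule. Disser and Mosis (2026) transfer hardness results for the simplex method to Wolfe's method with the Frank-Wolfe insertion rule. Wolfe's method discards points, and these results concern exact solution on general polytopes. Kelley's method keeps all its cuts and can be exponential at fixed accuracy (Nesterov 2004, section 3.3.2), but that example is built on a Euclidean ball. Theorem 1 shows that no such exponential example exists in our unweighted setting. Nesting copies of a construction at separated scales goes back to Klee and Minty (1972). We know of no earlier superpolynomial lower bound, or target-independent subexponential upper bound, for Algorithm 1.

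We also note that our lower bounds concern this algorithm only. Localization methods can minimize convex functions with polynomially many linear optimizations (Grötschel et al. 1988, Halbey et al. 2026).

Section 2 describes the problem and the algorithm. We prove the upper bound in section 3 and construct the hard instances in section 4. Section 5 concludes.

## 2. Problem Description

Let $n\ge2$, $\mathcal Y\subseteq\{0,1\}^n\setminus\{0\}$, and $\hat z\in\mathbb R^n$. We identify a binary point with the set of its ones. Let $W$ be diagonal, scaled so that its entries lie in $[1,\kappa]$. The *weight* of coordinate $i$ is $\omega_i=W_{ii}^2$, and its *target* is $\hat z_i$. We write $\langle a,b\rangle=\sum_i\omega_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Logarithms are to base 2, and $[B]=\{1,\dots,B\}$. The problem is

$$\text{(P1):}\qquad \min\ h(u)=\|u-\hat z\|^2\quad\text{s.t. } u\in\operatorname{cone}(\mathcal Y).$$

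Let $u^*$ be its solution. Define the *demand*, *residual*, and *score* of a point $y$ by

$$\tau(y)=\langle y,\hat z\rangle,\qquad \rho(y,u)=\langle y,\hat z-u\rangle,\qquad s(y,u)=\rho(y,u)/\tau(y).$$

Scores are defined only when $\tau(y)>0$. We assume that some point has positive demand, since otherwise $u^*=0$.

The *projection for* a family $\mathcal A$ is the minimizer $u$ of $h$ over $\operatorname{cone}(\mathcal A)$. It is characterized by

$$u=\sum_{y\in\mathcal A}\xi_yy,\qquad \xi_y\ge0,\qquad \rho(y,u)\le0,\qquad \xi_y\,\rho(y,u)=0\qquad(y\in\mathcal A).\tag{1}$$

In particular $\langle u,\hat z\rangle=\|u\|^2$, and (1) holds for every non-negative representation of $u$. If $\rho(y,v)\le0$ for all $y\in\mathcal A$, then $\langle u,v\rangle\ge\|u\|^2$, and hence

$$\|v\|^2-\|u\|^2\ge\|v-u\|^2.\tag{2}$$

**Algorithm 1 of Fattahi et al. (2019).** For $\tau(y)>0$, let $z(y)=\|\hat z\|^2Wy/\tau(y)$. Start from any $y^0\in\mathcal Y$ with positive demand. For $k=0,1,\dots$:

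1. Let $z^{*(k)}$ minimize $f(z)=\|z-W\hat z\|_2^2$ over the convex hull of $z(y^0),\dots,z(y^k)$.
2. Solve the subproblem $\mathcal M(k)$: choose $y^{k+1}\in\mathcal Y$ of positive demand minimizing $z(y)^T(z^{*(k)}-W\hat z)$.

We let the algorithm run in exact arithmetic until it is optimal. Let $u^k$ be the projection for $\{y^0,\dots,y^k\}$, and let $s_k=\max_y s(y,u^k)\in[0,1]$. The *relative error* is

$$e_k=\frac{h(u^k)-h(u^*)}{h(0)-h(u^*)}=1-\frac{\|u^k\|^2}{\|u^*\|^2}.$$

**Lemma 1.** *Let $f^*$ be the minimum of $f$ over the convex hull of all $z(y)$.*

*(a) We have $z^{*(k)}=\|\hat z\|^2Wu^k/\|u^k\|^2$ and $f(z^{*(k)})-f^*=e_k\big(f(z^{*(k)})+\|\hat z\|^2\big)$.*

*(b) The solutions of $\mathcal M(k)$ are the points of maximum score at $u^k$.*

*(c) $e_k\le2s_k$.*

**Proof.** Put $z=\|\hat z\|^2Wu^k/\|u^k\|^2$. Since $\sum_y\xi_y\tau(y)=\|u^k\|^2$, the point $z$ is a convex combination of the $z(y^j)$. For every $y$ of positive demand,

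$$z(y)^Tz=(1-s(y,u^k))\,z^Tz,\qquad z(y)^TW\hat z=\|\hat z\|^2.$$

By the first identity and (1), $z$ has minimum Euclidean norm in the hull. By the second, $f$ equals the squared Euclidean norm minus $\|\hat z\|^2$ there. Thus $z=z^{*(k)}$ and $f(z)=\|\hat z\|^4/\|u^k\|^2-\|\hat z\|^2$, and (b) follows.

A point with positive multiplier in $u^*$ has $\tau(y)=\langle y,u^*\rangle>0$. The same argument therefore gives $f^*=\|\hat z\|^4/\|u^*\|^2-\|\hat z\|^2$, which completes (a). Summing $\rho(y,u^k)\le s_k\tau(y)$ with these multipliers gives $\|u^*\|^2-\langle u^*,u^k\rangle\le s_k\|u^*\|^2$. Hence $\|u^k\|\ge(1-s_k)\|u^*\|$, which proves (c). □

Let $N(n,\kappa,\varepsilon)$ be the largest possible value of the first index $k$ with $e_k\le\varepsilon$, over all instances, starting points, and tie-breaking rules. No point is generated twice, so $N<2^n$. For $1\le\ell\le n$, define

$$\Phi(n,\ell)=\sqrt{n\,\ell\,\log(4n/\ell)}.$$

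## 3. Convergence Rate Guarantee

**Theorem 1 (Target-Independent Guarantee).** *For all $n\ge2$, $\kappa\ge1$, and $0<\varepsilon<1$,*

$$\log N(n,\kappa,\varepsilon)\le C\,\Phi(n,\ell),\qquad \ell=\min\{n,\log(n\kappa/\varepsilon)\},$$

*where $C$ is an absolute constant.*

We bound the first index $k^\circ$ with $s_k\le\varepsilon/2$. This suffices by Lemma 1(c). Since the subproblem yields $s_k$, the accuracy is also certified at that iteration. We first prove two lemmas.

Put $Q=(2n\kappa/\varepsilon)^2\ge16$ and $\tau_l=\tau(y^l)$. We call $l=1,\dots,k^\circ$ the *steps*. For a step $l$ and $k\ge l$, we have $\rho(y^l,u^{l-1})>\varepsilon\tau_l/2$, $\rho(y^l,u^k)\le0$, and $\|y^l\|^2\le n\kappa^2$. The Cauchy-Schwarz inequality gives

$$\|u^k-u^{l-1}\|^2\ge n\tau_l^2/Q.\tag{3}$$

**Lemma 2.** *Let $1\le j\le k\le k^\circ$ and $\bar\tau=\max_{j\le l\le k}\tau_l$. Then:*

*(a) $\sum_{l=j}^k\tau_l^2\le Q\bar\tau^2$.*

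*(b) For some $l$ with $j\le l\le k$, every coordinate $i\in y^l$ satisfies $\bar\tau/Q\le u^k_i\le\bar\tau$.*

**Proof.** (a) Let $v_i=\max\{u_i^{j-1},\bar\tau/\omega_i\}$. All of $y^0,\dots,y^k$ have non-positive residual at $v$. By (2),

$$\|u^k\|^2\le\|v\|^2\le\|u^{j-1}\|^2+n\bar\tau^2.$$

By (2) and (3), step $l$ increases the squared norm of the iterate by at least $n\tau_l^2/Q$. Summing proves (a).

(b) By increasing $j$, we may assume $\tau_j=\bar\tau$. By Carathéodory's theorem, write $u^k=\sum_{l\le k}\xi_ly^l$ with at most $n$ positive multipliers. Then

$$\frac{n\bar\tau^2}{Q}\le\|u^k-u^{j-1}\|^2=\langle u^k,\hat z-u^{j-1}\rangle+\langle u^{j-1},\hat z-u^k\rangle\le\sum_{l\le k}\xi_l\,\rho(y^l,u^{j-1})\le\bar\tau\sum_{l=j}^k\xi_l.$$

The last two inequalities use (1) and $u^{j-1}\ge0$. Hence $\xi_l\ge\bar\tau/Q$ for some $l\ge j$. For $i\in y^l$, we obtain $\xi_l\le u^k_i\le\langle y^l,u^k\rangle=\tau_l\le\bar\tau$. □

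Say that step $l$ lies in *band* $b\in\mathbb Z$ if $Q^b\le\tau_l<Q^{b+1}$. The next lemma is a weak form of a lemma of Goemans (see Radzik 1998). We include the short proof.

**Lemma 3.** *The steps occupy at most $2Q$ bands.*

**Proof.** Take one step from each of $q$ occupied bands of the same parity. In increasing order, each demand is at least twice the previous one, so the $2^q$ subset sums of the demands are distinct. The corresponding sums of points are therefore distinct elements of $\{0,\dots,q\}^n$. Thus $q\le n\log(q+1)\le2n\sqrt q$, and $q\le4n^2\le Q$. □

**Completing the Proof of Theorem 1.** Fix an integer $1\le L\le n$. A step is *short* if its point has at most $L$ ones. There are fewer than $(3n/L)^L$ short steps. Consider a stretch of consecutive steps none of which is short.

For a step $k$ of the stretch, let $c_k(b)$ count the steps $j\le k$ of the stretch that lie in band $b$ and are not followed, up to step $k$, by a step in a higher band. These vectors have three properties.

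First, they are distinct. A new step increases the entry of its own band by one and leaves the higher entries unchanged, so $c_k$ increases lexicographically.

Second, $c_k(b)\le Q^3$. Apply Lemma 2(a) from the first counted step to $k$. There $Q^b\le\bar\tau<Q^{b+1}$, so $c_k(b)Q^{2b}\le Q\cdot Q^{2b+2}$.

Third, $c_k$ has at most $2n/L$ nonzero entries. If $c_k(b)>0$, Lemma 2(b) on the same interval gives more than $L$ coordinates with $u^k_i\in[Q^{b-1},Q^{b+1})$. Each coordinate satisfies this for at most two values of $b$.

By Lemma 3, the stretch therefore has at most $(1+2Q^4)^{2n/L}\le Q^{10n/L}$ steps. Consequently,

$$\log (k^\circ+1)=O\Big(L\log\frac{3n}{L}+\frac nL\log Q\Big).$$

If $\ell=n$, the theorem follows from $k^\circ<2^n$. Otherwise $\log Q\le4\ell$. Put $\mu=\log(4n/\ell)$ and $L=\lceil\sqrt{n\ell/\mu}\,\rceil$. Then $\log(3n/L)=O(\mu)$, and both terms are $O(\sqrt{n\ell\mu})$. □

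## 4. Worst-Case Instances

The next two theorems show how little room Theorem 1 leaves.

**Theorem 2 (Matching Lower Bound).** *Fix $\varepsilon_0,\alpha\in(0,1)$. There is $c>0$ such that, for all sufficiently large $n$, all $0<\varepsilon\le\varepsilon_0$, and all $1\le\kappa\le2^{n^\alpha}$,*

$$\log N(n,\kappa,\varepsilon)\ge c\,\Phi(n,\ell),\qquad \ell=\min\{n,\log(n\kappa/\varepsilon)\}.$$

**Theorem 3 (Large Weights).** *Fix $\varepsilon_0\in(0,1)$. For all sufficiently large $n$, $N(n,n^{2n},\varepsilon_0)\ge2^{n-11}/n$.*

In both theorems, the instances have $\hat z\in[0,1]^n$, rational data of size polynomial in $n$, and a polynomially solvable subproblem. The starting point is prescribed, and ties may be broken arbitrarily.

Subsection 4.1 defines a building block, called a module. Subsection 4.2 shows that nesting modules multiplies their lengths. Subsections 4.3–4.5 construct three modules, and subsection 4.6 chooses the parameters.

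### 4.1. Modules

The *data* of a module are a nonempty set $R$ of coordinates (the *kernel*), a set of *labels* $\lambda$ with a *signal* $T_\lambda$ for each, and a *window* $(\delta,\delta')$ with $0<\delta<\delta'<1$. The signals are nonempty sets of coordinates of equal size, disjoint from $R$ and not necessarily distinct. Let $P$ be their union. All coordinates of $R\cup P$ have weight 1 and target 0.

A module adds *private* coordinates with non-negative targets. Some of them, of weight 1 and positive target, are called *anchors*. It also specifies sets $A_1,\dots,A_J$ of positive demand. Each contains $R$ and otherwise uses only $P$ and private coordinates.

For each *state* $j=0,\dots,J$, let $v^j$ be the projection for the anchor singletons together with $A_1,\dots,A_j$. We require:

- **(M1)** For $j<J$, the set $A_{j+1}$ is the unique set of maximum score at $v^j$, and its score exceeds $\delta$.
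- **(M2)** Each state is either *closed*, and then $v^j$ vanishes on $P$, or *open* with one assigned label $\lambda$, and then $\operatorname{supp}(v^j)\cap P=T_\lambda$. Every label is assigned to some state.
- **(M3)** In open states, all scores are less than $\delta'$.

State 0 is closed, so $J$ is at least the number of labels. For $j\ge1$, (M1) gives $v^j\ne v^0$. Hence some $A_i$ has a positive multiplier, and $v^j$ is positive on $R$.

Anchors let us raise demands without changing residuals. Write $\bar A$ for $A$ with its anchors removed.

**Lemma 4.** *Let $\bar v=\sum_{i\le j}\xi_i\bar A_i$ be the projection for $\bar A_1,\dots,\bar A_j$, with $\xi\ge0$. Suppose that $\hat z_a\ge\sum_{i:\,a\in A_i}\xi_i$ for every anchor $a$. Then $v^j$ equals $\hat z$ on the anchors and $\bar v$ elsewhere. In particular, $\rho(A_i,v^j)=\rho(\bar A_i,\bar v)$ for all $i\le J$.*

**Proof.** Give $A_i$ the multiplier $\xi_i$, and give $\{a\}$ the multiplier $\hat z_a-\sum_{i:\,a\in A_i}\xi_i$. Then (1) holds. □

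### 4.2. Nesting the Modules

Fix integers $d,m\ge1$ and $B\ge2$, and numbers $0<\delta_0<\dots<\delta_d<1$. The labels are the vectors $\lambda\in[B]^m$. A *node of depth* $g\in[d]$ is a sequence $\pi=(\lambda^1,\dots,\lambda^{g-1})$ of labels. The root is the empty sequence.

We create the following coordinates of weight 1 and target 0. For each $g\in[d]$, there are $\mathsf o_g,\mathsf l_g,\mathsf k_g$. For each $g<d$ and $r\in[m]$, there is a *track* of coordinates $(g,r,i)$, where $1-d\le i\le B+d$. The signals of depth $g$, and the kernel of a node $\pi$ of depth $g$, are

$$T^g_\lambda=\{\mathsf k_g\}\cup\{(g,r,i):|i-\lambda_r|>d-g\},$$

$$R_\pi=\{\mathsf o_g,\mathsf l_g\}\cup\{(g',r,i):g'<g,\ |i-\lambda^{g'}_r|=d+1-g\}.$$

In particular $T^d_\lambda=\{\mathsf k_d\}$. All signals of one depth have the same size, and so do all kernels of one depth.

We give a brief intuition. A signal fills each of its tracks except for an interval centered at the corresponding digit. Each successive descendant occupies the two ends of what remains of that interval. A node with a different digit must then touch an occupied coordinate. Thus one track of length $B+2d$ passes a digit in base $B$ to all later depths.

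**Proposition 1.** *Suppose that for each $g\in[d]$ there is a module with the kernel size and signals of depth $g$ and with window $(\delta_{g-1},\delta_g)$. Then there is an instance, with a starting point, on which every run satisfies*

$$e_k>E(\delta_0):=\frac{\delta_0^2}{\delta_0^2+4(1-\delta_0)^2}\qquad\text{for all }k\le B^{md}.$$

*It uses the private coordinates of the $d$ modules and $(d-1)m(B+2d)+4d+3$ further coordinates of weight 1.*

**Proof.** Let $\eta>0$ be small. In this proof, $O(\cdot)$ and $\Omega(\cdot)$ refer to $\eta\to0$ with the modules fixed.

Give each node $\pi$ of depth $g$ a copy of module $g$ with kernel $R_\pi$. All copies of one depth share their private coordinates, whose targets we multiply by $\eta^{2g}$. The set $\mathcal Y$ consists of the sets of all copies and the following points, which use a few new coordinates.

- The *locks* $D_g=\{\mathsf k_{g-1},\mathsf l_g,\mathsf l'_g\}$ for $2\le g\le d$, where $\mathsf l'_g$ has target $3\eta^{2g-1}$.
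- The point $y^{\rm fin}=\{\mathsf o_0,\mathsf p,\mathsf a\}$, whose coordinates have targets $0$, $\delta_0$, and $1-\delta_0$. We count $\mathsf a$ as an anchor.
- All anchor singletons.
- The starting point $y^0=\{\mathsf o_0,\dots,\mathsf o_d,\mathsf s\}$, where $\mathsf s$ has target $\eta^{2d+1}$.

*Initial phase.* The locks, the anchor singletons, and $y^0$ are pairwise disjoint. While only these points have been generated, the iterate is the sum of their separate projections. Any lock or singleton not yet generated has score 1. All sets of copies, and $y^{\rm fin}$, meet $y^0$ and have score below 1. The algorithm therefore first generates all locks and singletons, in some order.

*The iterate in the main phase.* We maintain the following invariant: besides the points of the initial phase, exactly the first $j(\pi)$ sets of each node $\pi$ have been generated. A node is *finished* if it is in its last state.

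Define the *active path* as follows. Let $\pi_1$ be the root. If $g<d$ and $\pi_g$ is open with label $\lambda^g$, put $\pi_{g+1}=(\pi_g,\lambda^g)$. Otherwise the path ends, at a depth that we call $\bar g$. We claim that the iterate is the sum $u$ of these terms:

(i) $\eta^{2g}v^{j(\pi_g)}$ in the copy of $\pi_g$, for $g\le\bar g$;

(ii) $\eta^{2g-1}D_g$, for $g>\bar g$;

(iii) the restriction of $\hat z$ to $\mathsf a$ and to the anchors of depth greater than $\bar g$;

(iv) $\eta^{2d+1}y^0/(d+2)$, if the root is in state 0.

The supports of these terms are disjoint. On a track of depth $g'$, the signal uses distances greater than $d-g'$ from the digit, and the kernels on the path use distinct distances of at most $d-g'$. If $\bar g<d$, then $\pi_{\bar g}$ is closed and does not use $\mathsf k_{\bar g}$. If term (iv) is present, then term (i) is supported on anchors.

Each term is the projection for its own family of generated points. A point with positive multiplier lies inside the support of its term, so its residual at $u$ is zero. The other points of these families have non-positive residual, because all terms are non-negative.

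Apart from $y^{\rm fin}$ and the ungenerated sets of path nodes, four kinds of points remain. Each has negative residual for small $\eta$, because a single entry of $u$ exceeds its demand.

- A set of depth $g>\bar g$ has demand $O(\eta^{2g})$. It contains $\mathsf l_g$, where $u=\eta^{2g-1}$.
- A lock $D_g$ with $g\le\bar g$ contains $\mathsf k_{g-1}$, where $u=\Omega(\eta^{2g-2})$.
- Once the root has left state 0, $y^0$ contains $\mathsf o_1$, where $u=\Omega(\eta^2)$.
- Consider a set of a node of depth $g\le\bar g$ that is off the path. This node differs from $\pi_g$ in some digit $(g',r)$ with $g'<g$. One of its two kernel coordinates on that track is at distance at least $d+2-g$ from the path's digit $\lambda^{g'}_r$. That coordinate lies in the signal of $\pi_{g'}$ or in the kernel of some $\pi_{g''}$ with $g'<g''<g$. These nodes are open, so $u=\Omega(\eta^{2g-2})$ there.

Thus (1) holds, and $u$ is the iterate.

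*The next point.* The sets of $\pi_g$ avoid term (iii) and the terms (i) of smaller depth. Except for their own term, the remaining terms have entries $O(\eta^{2g+1})$. Their scores at $u$ are therefore at most their scores in the module, and within $O(\eta)$ of them.

Let $\pi_g$ be the deepest unfinished node on the path. Deeper path nodes have no positive scores. Shallower path nodes are open, so their scores are below $\delta_{g-1}$ by (M3). The score of $y^{\rm fin}$ is at most $\delta_0$. By (M1), for small $\eta$, the next set of $\pi_g$ is the unique solution of the subproblem. The invariant persists until all nodes on the path are finished, which ends the main phase.

*Counting.* The root eventually finishes. Suppose that a node $\pi$ of depth less than $d$ finishes, and let $\lambda$ be a label. By (M2), $\pi$ at some time enters an open state with label $\lambda$. Then $(\pi,\lambda)$ is on the active path, and it stays there until it is finished. By induction, every node finishes. There are $B^{m(d-1)}$ nodes of depth $d$, each with at least $B^m$ sets. Hence the main phase lasts at least $B^{md}$ iterations.

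*The error.* At the end of the main phase, $\|u\|^2=(1-\delta_0)^2+O(\eta)$ and $\rho(y^{\rm fin},u)=\delta_0$. Since $\rho(y^{\rm fin},u^*)\le0$ and $\|y^{\rm fin}\|^2=3$, inequality (2) gives $\|u^*\|^2-\|u\|^2\ge\delta_0^2/3$. For small $\eta$, the relative error thus exceeds $E(\delta_0)$. It is non-increasing in $k$, so the proof is complete. □

Note that $E(\delta_0)\ge\delta_0^2/4$, and that $E(\delta_0)\to1$ as $\delta_0\to1$.

### 4.3. When the Accuracy Is Fixed

In the first module, each set displaces its predecessor.

**Lemma 5.** *Suppose that there are $M$ labels and that $\delta'\le1-1/q$, where $q=|R|+|T_\lambda|+1$. Then there is a module with $2M$ private coordinates, all of weight 1.*

**Proof.** Number the labels $1,\dots,M$. Choose equally spaced numbers $\delta'=\sigma_0>\sigma_1>\dots>\sigma_{M+1}=\delta$. Let $\Gamma\ge q$ be the least integer with $\sigma_j(1-1/\Gamma)>\sigma_{j+1}$ for all $j\in[M]$. Put $A_j=R\cup T_j\cup\{b_j,a_j\}$, where $b_j$ has target $\Gamma^j$ and the anchor $a_j$ has target $\Gamma^j(1/\sigma_j-1)\ge\Gamma^j/q$.

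For $j\ge1$, the projection for $\bar A_1,\dots,\bar A_j$ is $\bar v=(\Gamma^j/q)\bar A_j$. Indeed, for $i<j$ the common kernel gives $\langle\bar A_i,\bar v\rangle\ge\Gamma^j/q\ge\Gamma^i$. Lemma 4 applies, and state $j$ is open with label $j$.

For $i>j\ge0$, we have $0\le\langle\bar A_i,\bar v\rangle\le\Gamma^j$ and $\tau(A_i)=\Gamma^i/\sigma_i$. The score of $A_i$ therefore lies in $(\sigma_{i+1},\sigma_i]$. This gives (M1) and (M3). □

### 4.4. When the Accuracy Is High

The second module has exponentially many labels and needs exponentially small scores.

**Lemma 6.** *Suppose that there are $2^p$ labels, with $p\ge1$, and that $|R|+2\le n$. Put $H=5n\cdot200^{p+1}$. If $1/\delta'\ge H^2$ and $1/\delta-1/\delta'\ge H^2$, then there is a module with $5p+4$ private coordinates, all of weight 1.*

**Proof.** Identify the labels with $\{1,3\}^p$, and put $\theta_i=100^{-i}$. Let $S_0=R\cup\{b_0\}$, where $b_0$ has target $|S_0|$. For $i\in[p]$, create coordinates $x_i,x_i',x_i''$ with targets $3\theta_i,\theta_i,7\theta_i$, and put

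$$S_{i,1}=\{x_i,x_i'\},\qquad S_{i,2}=\{x_i,x_i''\},\qquad S_{i,3}=\{x_i'\}.$$

Let $b_*$ be a coordinate with target $\theta_{p+1}$. The sets of the module are indexed by three kinds of words:

- words over $\{1,3\}$ of length $0,\dots,p$;
- *switches*, which are such words of length less than $p$ followed by the letter $2$;
- such words of length $p$ followed by the letter $*$.

We order the words as in a dictionary, so that a word precedes its extensions. Put $\bar A_w=S_0\cup\bigcup_{i\le|w|}S_{i,w_i}$, where $S_{p+1,*}=T_{w_1\dots w_p}\cup\{b_*\}$. Each $\bar A_w$ has demand at most $|S_0|+1/9\le n$.

Each set receives one anchor. Non-switches of length $i$ share an anchor of target $4n2^i$. Switches of length $i$ share an anchor of target $8\theta_i(1/\delta-iH)$. Since $1/\delta-pH>1/\delta'\ge H^2$, all anchor targets are at least 1.

*The projections.* We claim that the projection for the sets $\bar A_{w'}$ with $w'\le w$ is

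$$\bar v=S_0+\sum_{i\le|w|}\theta_iV_i,$$

where $V_i$ is $2S_{i,1}$, $\ 5S_{i,2}$, $\ 5S_{i,2}+S_{i,3}$, or $S_{p+1,*}/|S_{p+1,*}|$, according as $w_i$ is $1$, $2$, $3$, or $*$.

Put $w_i=0$ for $i>|w|$. At $\bar v$, the set $S_0$ has residual 0. For $i\in[p]$, the residuals in units of $\theta_i$ are:

| | $S_{i,1}$ | $S_{i,2}$ | $S_{i,3}$ |
|---|---|---|---|
| $w_i=0$ | 4 | 10 | 1 |
| $w_i=1$ | 0 | 8 | −1 |
| $w_i=2$ | −1 | 0 | 1 |
| $w_i=3$ | −2 | 0 | 0 |

Every part $S_{p+1,*}$ has residual at most $\theta_{p+1}$, and the one in $\bar A_w$, if any, has residual 0. Hence all prefixes of $w$ have residual 0.

For any other word $w'$, let $i$ be the first position with $w'_i\ne w_i$. If $i=p+1$, then $w'=w*$, and its residual is $\theta_{p+1}$. Otherwise its residual is $\theta_i$ times the table entry for $(w_i,w'_i)$, plus a remainder. The remainder is at most $10\sum_{i'>i}\theta_{i'}\le\theta_i/9$, and it vanishes if $|w'|=i$. In particular, all words before $w$ have non-positive residual.

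It remains to give multipliers. When $w_i=3$, give $5\theta_i$ to the switch $w_1\dots w_{i-1}2$, which has residual 0. Give the prefix of length $i$ the coefficient of its last part in $\bar v$, minus the coefficients of the parts at position $i+1$. For $i\le p$, the former is at least $\theta_i$ and the latter total at most $6\theta_{i+1}$. These multipliers are non-negative, represent $\bar v$, and sum to 1. This proves the claim, and Lemma 4 applies.

*Closed states.* State 0, and the states in which $w$ does not end in $*$, are closed. The next word is a non-switch, say of length $i$ and residual $\rho^+$. There are four cases:

- In state 0, it is the empty word, and $\rho^+=|S_0|$.
- If $w\in\{1,3\}^{i-1}$ and $i\le p$, it is $w1$, and $\rho^+=4\theta_i$.
- If $w$ is a switch, it is $w_1\dots w_{i-1}3$, and $\rho^+=\theta_i$.
- If $w\in\{1,3\}^p$, it is $w*$, and $\rho^+=\theta_{p+1}$.

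Its score is at least $\rho^+/(5n2^i)\ge1/H>\delta$. By the table, any other non-switch with positive residual either has length $i$ and residual $\rho^+/4$, or is longer and has residual at most $10\rho^+/9$. Its score is thus at most $\rho^+/(7n2^i)$. Every switch has score at most $n/(8\theta_pH^2)<1/H$. Hence (M1) holds in closed states.

*Open states.* If $w$ ends in $*$, the state is open with label $w_1\dots w_p$. The only words with positive residual are the switches $w_1\dots w_{i-1}2$ with $w_i=1$. Such a switch has residual $8\theta_i$, so the reciprocal of its score lies in

$$\big[\,1/\delta-iH,\ 1/\delta-(i-1)H\,\big)\subset(1/\delta',1/\delta).$$

The largest such $i$ has the unique maximum score, and its switch is the next word. If there is no such $i$, then $w$ is the last word. This proves (M1)–(M3). □

### 4.5. When the Coordinates Are Weighted

Weights allow exponentially many labels with scores close to 1.

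**Lemma 7.** *Let the labels be $[B]^m$, and put $K=(m+1)(B-1)$. Suppose that $|R|+|T_\lambda|+K+1\le n$, $\delta\ge1/2$, and $\Lambda\ge8n^3/(\delta'-\delta)$. Then there is a module with $K+2+\lceil\log(K+1)\rceil$ private coordinates and weights in $\{1,\Lambda,\dots,\Lambda^{m+1}\}$.*

**Proof.** Put $\gamma=(\delta'-\delta)/(2n)$ and $\zeta=n^2/\Lambda\le\gamma/4$. Create a coordinate $b$ of weight 1 and target 1. For $r\in[m+1]$ and $a\in[B-1]$, create $c_{r,a}$ of weight $\Lambda^r$ and target 0.

The sets are indexed by the words $x\in[B]^{m+1}$ other than $(B,\dots,B)$, in lexicographic order. Put

$$\bar A_x=R\cup\{b\}\cup\{c_{r,x_r}:x_r<B\},$$

and add the signal $T_{(x_1,\dots,x_m)}$ if $x_{m+1}=1$. Every $\bar A_x$ has demand 1.

Let $\Sigma(x)=\sum_r(x_r-1)\le K$. All sets contain an anchor of target $1/\delta'-1+\gamma$. Further anchors, with targets $\gamma,2\gamma,4\gamma,\dots$, encode $\Sigma(x)$ in binary. Thus

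$$\tau(A_x)=1/\delta'+\gamma\,(1+\Sigma(x)),\qquad \tau(A_x)+\gamma<1/\delta\le2.$$

Fix $x\in[B]^{m+1}$, and consider the state in which exactly the words before $x$ have been generated. Call $(x_1,\dots,x_{r-1},a,B,\dots,B)$, with $a<x_r$, a *frontier word*, and call $c_{r,a}$ its *head*. The set of a frontier word contains no head other than its own. Every generated set $\bar A_{x'}$ contains the set of a frontier word, and all demands are equal. The projection $\bar v$ for the frontier sets therefore satisfies (1) for all generated sets.

Call $\omega_i\bar v_i$ the *load* of coordinate $i$. By (1), a frontier set with head $c_{r,a}$ has multiplier at most $\Lambda^{-r}$. Its other coordinates have total weight at most $n\Lambda^{r-1}$. There are at most $n$ frontier sets, so the total load outside the heads is at most $\zeta$. Since each frontier set has load at least 1, each head has load at least $1-\zeta$.

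In particular, all frontier multipliers are positive. Their sum is at most $n/\Lambda\le\gamma$, so Lemma 4 applies. Only the frontier word $(x_1,\dots,x_m,1)$ can carry a signal. The state is therefore closed if $x_{m+1}=1$, and open with label $(x_1,\dots,x_m)$ otherwise. This is (M2). All residuals are at most 1 and all demands exceed $1/\delta'$, which gives (M3).

Suppose that the state is not the last. The set $A_x$ contains no head, so its score is at least

$$\frac{1-\zeta}{\tau(A_x)}>\frac1{\tau(A_x)+\gamma}>\delta.$$

Let $x'\ne x$. If $x'_r<x_r$ for some $r$, then $A_{x'}$ contains a head, and its score is at most $\zeta<\delta$. Otherwise $\Sigma(x')>\Sigma(x)$, and its score is at most $1/(\tau(A_x)+\gamma)$. This proves (M1). □

### 4.6. Completing the Proofs of Theorems 2 and 3

Throughout, $n$ is large, and we pad instances with unused coordinates. The size conditions in Lemmas 6 and 7 hold whenever the whole instance has at most $n$ coordinates.

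For the first three constructions, fix a rational $\delta_0\in[1/2,1)$ with $E(\delta_0)\ge\varepsilon_0$, and put $\delta_g=\delta_0+g(1-\delta_0)/(2d)$.

**Fixed accuracy.** Take $m=1$ and $B=d=\lfloor\sqrt{n/6}\rfloor$. At every depth, the kernel or the signals have at least $d$ elements, so Lemma 5 applies. The instance has at most $5d^2+d+3\le n$ coordinates. By Proposition 1,

$$\log N(n,1,\varepsilon_0)\ge d\log d=\Omega(\sqrt n\log n).\tag{4}$$

**Large weights.** Take $d=1$, $B=2$, and $m=n-10-\lceil\log n\rceil$. Apply Lemma 7 with $\Lambda=n^4$. The instance has $m+10+\lceil\log(m+2)\rceil\le n$ coordinates, and the entries of $W$ are at most $n^{2(m+1)}\le n^{2n}$. Proposition 1 gives $N\ge2^m\ge2^{n-11}/n$. This proves Theorem 3.

**Intermediate weights.** Suppose that $n^4\le\kappa\le2^{n^\alpha}$. Take

$$m=\Big\lfloor\frac{\log\kappa}{2\log n}\Big\rfloor-1,\qquad B=d=\Big\lfloor\sqrt{n/(10m)}\Big\rfloor.$$

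Since $d\le\sqrt n$, Lemma 7 applies with $\Lambda=n^4$. The entries of $W$ are at most $n^{2(m+1)}\le\kappa$, and there are at most $7md^2+4d+3\le n$ coordinates. Since $m\le n^\alpha$, we have $\log d=\Omega(\log n)$. Hence

$$\log N(n,\kappa,\varepsilon_0)\ge md\log d=\Omega\big(\sqrt{n\log n\log\kappa}\,\big).\tag{5}$$

**High accuracy.** Let $\ell'=\min\{n,\log(1/\varepsilon)\}$, and suppose that $\ell'\ge2^{11}\log n$. Put $\mu=\log(4n/\ell')\ge2$ and $m=\lfloor2^{-10}\ell'/\mu\rfloor\ge1$. Let $B=d=2^\beta$ be the largest power of two with $16md^2\le n$.

From $2^{-11}\ell'/\mu\le m\le2^{-10}\ell'/\mu$ we obtain $4\mu2^\mu\le d^2\le32\mu2^\mu$. Hence $\mu/2\le\beta\le10\mu$, and $p=m\beta$ satisfies $2^{-12}\ell'\le p\le\ell'/100$.

Apply Lemma 6, writing each digit of a label as $\beta$ consecutive letters, with $\delta_g=1/((d+1-g)H^2)$ for $0\le g\le d$. There are at most $3md^2+d(5p+8)+3\le16md^2\le n$ coordinates. Since $200^4<2^{31}$,

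$$E(\delta_0)\ge\frac1{4(d+1)^2H^4}\ge n^{-7}2^{-31p}\ge2^{-\ell'}\ge\varepsilon.$$

Therefore

$$\log N(n,1,\varepsilon)\ge pd=\Omega\big(\ell'\sqrt{n\mu/\ell'}\,\big)=\Omega(\Phi(n,\ell')).\tag{6}$$

**Combining the bounds.** Let $x=\max\{\log n,\log\kappa,\ell'\}$. Then $x\le\ell\le3x$, so $\Phi(n,\ell)\le\sqrt3\,\Phi(n,x)$. Also, $N$ is non-decreasing in $\kappa$ and non-increasing in $\varepsilon$. If $x\le2^{11}\log n$, use (4). Otherwise use (5) if $x=\log\kappa$, and (6) if $x=\ell'$. This proves Theorem 2.

**Size of the data.** In all four constructions, the weights, targets, and windows of the modules are rationals with polynomially many bits. Each $v^j$ is determined by a nonsingular linear system of order at most $n$ in these data. Its positive entries, and the strict gaps in (M1), are therefore at least $2^{-\mathrm{poly}(n)}$. All entries and demands are at most $2^{\mathrm{poly}(n)}$. Hence $\eta=2^{-\mathrm{poly}(n)}$ suffices in Proposition 1, and it also ensures $\hat z\in[0,1]^n$.

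**The subproblem.** Apart from $O(n)$ listed points, each point of $\mathcal Y$ is assembled from disjoint pieces by a short sequence of choices. One chooses the depth, then one digit for each track of the kernel, and then the module set:

- In Lemma 5, this is one choice among $B$.
- In Lemma 6, one chooses the length and kind of the word, and then $\beta$ letters at a time. Each block has $O(B)$ options and determines one track of the signal, if there is one.
- In Lemma 7, one chooses the last digit and then the others, remembering the last digit and the running digit sum.

Thus $\mathcal Y$ is described by the source-sink paths of an acyclic network of polynomial size, and linear functions can be maximized over $\mathcal Y$ by dynamic programming. By Lemma 1(b), $\mathcal M(k)$ maximizes a ratio of two linear functions. The denominator is positive and the coefficients have polynomial size. Bisection on the ratio solves this exactly in polynomial time. □

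## 5. Conclusions

In this paper, we determine how far the guarantee of Fattahi et al. (2019) for their algorithm can be freed from the target when the points are binary. Without weights, we obtain the logarithm of the worst-case iteration count up to a constant factor, for every accuracy bounded away from 1. Reducing the relative error to $0.99$ and reducing it to $n^{-100}$ both take $n^{\Theta(\sqrt n)}$ iterations. Diagonal weights affect the count as higher accuracy does, for $\kappa\le2^{n^\alpha}$. With larger weights, the algorithm can generate an $\Omega(1/n)$ fraction of the cube before its error falls to $0.99$.

We do not determine the constant in the exponent, or the order of the exponent at fixed accuracy for $\kappa$ between $2^{n^{1-o(1)}}$ and $n^{2n}$. It also remains open whether a careful choice of the starting point and the tie-breaking rule can make the algorithm polynomial.
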